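# Tight Revenue and Per-User Surplus Guarantees for Dynamic Pricing in Mobile Social Data Market When Network Effects Offset Congestion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Social ties raise the demand for mobile data and congestion lowers it, so an operator has reason to revise its prices as consumption builds up. Xiong et al. stated that a sequential scheme is at least as good as static pricing in revenue and in total user utility. We determine how large the gains can be and whether every user shares in them. Users are myopic, have linear-quadratic utilities and are all served at the static optimum. The operator sets personal prices, may subsidize and does not discount. Suppose that network effects offset congestion, either for every pair of users in a directed network or on balance for every user in a symmetric one. Then, for each $\alpha\in[1,2)$, a deterministic finite-horizon scheme earns at least $\alpha$ times the optimal static revenue and gives *every* user at least $4-2\alpha$ times its static surplus, that is, its utility in excess of that from buying nothing. The factor $4-2\alpha$ is best possible. For a class of utilities with convex marginals, the best factor is $\min\{1,4-2\alpha\}$. When each user's full congestion cost is counted, the earlier dominance statement can fail. If network effects also strictly exceed congestion for every user, all parties can gain in expected full payoff exactly when the static allocation does not maximize welfare.

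## I. Introduction

A mobile user values social data more when its friends consume more. This is the *network effect*. The same traffic competes for radio resources, which gives rise to the *congestion effect*. A mobile network operator (MNO) can respond to both by selling data in installments at personal, time-varying prices.

Xiong, Niyato, Wang, Han and Zhang [1] studied an MNO that visits the users in turn and maximizes the revenue of each period. Their main comparison [1, Theorem 3] states that revenue and total user utility are then at least their static values. It gives no factor of improvement and no guarantee to an individual user. It concerns an infinite horizon, symmetric ties and quadratic utilities. Its proof also uses that every tie is at least as strong as the congestion coefficient.

We keep the myopic users and the fully informed, non-discounting MNO of [1]. We assume that optimal static pricing serves every user, and we allow negative prices unless stated otherwise. Our contributions are the following.

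- When network effects offset congestion (Assumption 2), revenue can be multiplied by any $\alpha\in[1,2)$ while each user's surplus is multiplied by at least $4-2\alpha$. In particular, all parties can gain a factor $4/3$. The trade-off is tight, and the finite horizon is within a factor $8$ of the worst-case optimum. Directed networks are included (Theorem 1).
- Under the same condition, we find the tight trade-off for a class of utilities with convex marginals. Revenue can grow by one half with no user losing surplus (Theorem 2).
- For utilities that include the full congestion cost, we give a counterexample to the comparison in [1]. Under a strict form of Assumption 2, we characterize when all parties can gain in expectation. They can also all gain on any network where every user is heavily congested (Theorem 3).
- For symmetric ties no weaker than the congestion coefficient, a simple infinite-horizon rule attains the trade-off of Theorem 1 with positive prices and any visiting order (Theorem 4).

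Section II reviews earlier work and Section III sets up the market. Sections IV and V present the two schemes. Section VI compares them with [1] in closed form, and Section VII concludes. The proofs are in the Appendix.

## II. Related Works

Optimal static prices for a divisible good on a network were derived by Candogan, Bimpikis and Ozdaglar [2], whose solution is our benchmark. Gong et al. [3] added wireless congestion. Bracale and Michailidis [4] recently treated nonlinear utilities on directed and signed networks, with users in equilibrium at each price vector.

Repeated sequential selling of a divisible good without congestion, and its aggregate comparison with static pricing, go back to Swapna, Eryilmaz and Shroff [5]. That paper and [1] are the closest to ours. Other dynamic models concern launch sequences [6], strategic buyers of one unit [7], and myopic buyers of one unit under negative externalities [8]. To our knowledge, none of these works gives a joint multiplicative guarantee for the seller and each buyer.

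Several of our tools are standard. Selling in two phases, and collecting half of each externality by symmetrizing the order, come from the influence-and-exploit literature [9], [10]. The function $\Phi$ below is the usual potential of a symmetric network game [11]. The quantities in Section V follow an under-relaxed Gauss–Seidel iteration, and we use its classical energy identity [12]. The random order in Appendix E is Luce's ranking model [13].

## III. System Model

### A. Basic static model

There are $N$ users. If the demand profile is $y\ge0$ and user $i$ pays a total bill $B_i$, its utility is, as in [1, Eq. (2)],

$$u_i=v_i(y)-B_i,\qquad v_i(y)=a_iy_i-b_iy_i^2+y_i\sum_jg_{ij}y_j-\frac c2\Big(\sum_jy_j\Big)^2. \tag{1}$$

Here $a_i,b_i>0$, $c\ge0$, $g_{ij}\ge0$ and $g_{ii}=0$. The ties need not be symmetric. Total utility is $\mathscr U=\sum_iu_i$, revenue is $\Pi=\sum_iB_i$, and welfare is $W(y)=\sum_iv_i(y)=\Pi+\mathscr U$.

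Let $D$ be diagonal with entries $D_i=2b_i+c$. Let $H$ have entries $h_{ij}=g_{ij}-c$ for $i\ne j$ and $h_{ii}=0$. Put

$$M=D-H,\qquad F_i(z)=a_iz-\tfrac12D_iz^2,\qquad \gamma_i(y)=\frac c2\Big(\sum_{j\ne i}y_j\Big)^2 .$$

User $i$ bears the cost $\gamma_i(y)$ even if it buys nothing. Its *surplus* is therefore

$$s_i=u_i+\gamma_i(y)=F_i(y_i)+y_i(Hy)_i-B_i. \tag{2}$$

Surplus and utility coincide when $c=0$.

In a Nash equilibrium $x$ under static prices, each buying user faces the price $F_i'(x_i)+(Hx)_i$. Conversely, these prices support any $x\ge0$. The MNO thus maximizes $a^\top x-x^\top Mx$ over $x\ge0$.

**Assumption 1.** The matrix $M+M^\top$ is positive definite, and $\hat x=(M+M^\top)^{-1}a$ has positive entries.

The static optimum is then $\hat x$. We mark static and dynamic outcomes by $s$ and $d$. The first-order condition and (2) give

$$a^\top\hat x=2\Pi_s,\qquad \hat x^\top M\hat x=\Pi_s,\qquad s_i^s=\tfrac12D_i\hat x_i^2 . \tag{3}$$

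We will use that a symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse [14].

By the *setting of* [1] we mean that $H$ is symmetric, $H\ge0$ entrywise, and $D_i>\sum_jh_{ij}$ for all $i$. The last condition is [1, Assumption 1], and the sign condition is used in [1, Appendix A]. Our Assumption 1 then follows from diagonal dominance and the fact just quoted.

The benchmark in [1, Appendix C] is the static outcome with demand $(M+D)^{-1}a$. In the setting of [1] this demand is at most $\hat x$, since $(M+D)\hat x=a+H\hat x\ge a$. Our benchmark is therefore at least as high in revenue and in each surplus.

### B. Dynamic model extension

In each period $k$, the MNO visits every user once, in an order of its choice, and posts a unit price. The visited user sees the current cumulative demand $z$ and buys the amount $x_i^{(k)}\ge0$ that maximizes its utility at that moment. Any amount is induced by the price

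$$p_i^{(k)}=F_i'\big(z_i+x_i^{(k)}\big)+(Hz)_i, \tag{4}$$

and a positive amount is induced by no other price. A *policy* can thus be described by its orders and quantities. We write $y^{(k)}=\sum_{l\le k}x^{(l)}$ and require the final demand $y$ to be finite. Payoffs are given by (1) and (2) at $y$.

As in [1, Algorithm 1], a user reacts only to purchases already made. The calculation in [1, Appendix C] instead uses the *end-of-period prices* $p^{(k)}=a-My^{(k)}$, as if users foresaw the rest of the period. We use (4) unless stated otherwise. Remark 2 and Proposition 3 cover the other convention.

## IV. Sequential Dynamic Pricing Scheme

### A. Problem formulation

We ask how much surplus each user can be guaranteed when the MNO requires a given multiple of $\Pi_s$.

**Assumption 2.** At least one of the following holds:

- (A) $h_{ij}\ge0$ for all $i,j$;
- (B) $H$ is symmetric and $(H\hat x)_i\ge0$ for all $i$.

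The setting of [1] satisfies both. Case (A) allows directed ties. Case (B) allows sparse social graphs with congestion, where $h_{ij}=-c$ for most pairs. Let $\mu=\min_i a_i/(2D_i\hat x_i)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\alpha\in[1,2)$. There is a deterministic policy with at most $8/((2-\alpha)\mu)$ periods and final demand $2\hat x$ such that*

$$\Pi_d\ge\alpha\,\Pi_s\qquad\text{and}\qquad s_i^d\ge(4-2\alpha)\,s_i^s\quad\text{for every user }i. \tag{5}$$

*For no $\alpha$ can the constant $4-2\alpha$ be increased. Moreover, if $H$ is symmetric and $a=2\mu D\hat x$, every policy with $\Pi_d\ge\alpha\Pi_s$ needs at least $\alpha/((2-\alpha)\mu)$ periods.*

*Proof.* See Appendix C. ∎

**Remark 1.** The total utility computed in [1, Appendix C] charges the congestion term once for the whole market. It equals $\sum_is_i+\frac c2\sum_{i\ne j}y_iy_j$. The second term quadruples when $\hat x$ is replaced by $2\hat x$, so this total also grows by a factor of at least $4-2\alpha$. Taking $\alpha=4/3$ improves both comparisons made there from the factor $1$ to $4/3$.

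**Remark 2.** The guarantee (5) also holds with end-of-period prices, where it is easier. Put $q=1-\alpha/2$ and $y=2\hat x$. Sell $x^{(k)}=\omega_ky$, with finitely many $\omega_k\ge0$ satisfying $\sum\omega_k=1$ and $\sum\omega_k^2=q$. Then $B_i=a_iy_i-\frac{1+q}2y_i(My)_i$. This gives $\Pi_d=\alpha\Pi_s$ and $s_i^d=4qs_i^s+\frac{1-q}2y_i(Hy)_i\ge4qs_i^s$.

### B. Mirrored schedules

Define

$$\Phi(y)=\sum_iF_i(y_i)+\tfrac12y^\top Hy,\qquad V(y)=\sum_iF_i(y_i)+y^\top Hy .$$

By (3), $\Phi(t\hat x)=(2t-t^2/2)\Pi_s$. Write $(i,k)\prec(j,l)$ if the visit to $i$ in period $k$ precedes the visit to $j$ in period $l$. Put

$$\sigma_i=F_i(y_i)-\sum_kx_i^{(k)}F_i'\big(y_i^{(k)}\big),\qquad e_i=\sum_jh_{ij}\sum_{k,l:\,(i,k)\prec(j,l)}x_i^{(k)}x_j^{(l)} .$$

For quadratic $F_i$ we have $\sigma_i=\frac12D_i\sum_k(x_i^{(k)})^2$. Thus $\sigma_i$ depends only on the sizes of user $i$'s purchases. The term $e_i$ is the externality that reaches the user after it has paid.

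A *mirrored block* with total $z$ has $2K$ periods. The order is $1,\dots,N$ in the first $K$ periods and $N,\dots,1$ in the rest. User $i$ has a probability vector $\omega_i\in\mathbb R^K$ and buys $\frac12\omega_{ik}z_i$ in each of the periods $k$ and $2K+1-k$.

**Proposition 1.** *Every policy satisfies*

$$s_i^d=\sigma_i+e_i,\qquad \Pi_d=V(y)-\sum_is_i^d . \tag{6}$$

*If $H$ is symmetric, or the policy is one mirrored block, then*

$$\Pi_d=\Phi(y)-\sum_i\sigma_i . \tag{7}$$

*Put $w_{ij}=h_{ij}y_iy_j$ and let $\lambda\in[0,1]^N$. A mirrored block with totals $(1-\lambda_i)y_i$, followed by one with totals $\lambda_iy_i$, gives*

$$e_i=e_i(\lambda):=\tfrac12\sum_jw_{ij}(1+\lambda_j-\lambda_i), \tag{8}$$

*whatever the vectors $\omega_i$ are.*

*Proof.* See Appendix A. ∎

Mirroring thus lets the MNO set the externalities through $\lambda$ and then tune each $\sigma_i$ separately. In a directed network, some users may receive far more externality than their guarantee requires, which costs revenue. The next proposition limits this excess by postponing part of their purchases. Put $m_i=\frac12\sum_j(w_{ij}+w_{ji})$ and $E=\sum_{i,j}w_{ij}=\sum_im_i$.

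**Proposition 2.** *Let Assumption 2 hold, $y=2\hat x$, $q\in(0,\frac12]$, and $\tau_i\ge\frac q2m_i$ for all $i$. There is $\lambda\in[0,q/2]^N$ such that all $e_i(\lambda)\ge0$, $\lambda_i=0$ whenever $e_i(\lambda)<\tau_i$, and*

$$\sum_i\big(e_i(\lambda)-\tau_i\big)_+\le\frac{1-q}2E . \tag{9}$$

*Proof.* See Appendix B. ∎

The policy of Theorem 1 is as follows.

> **Algorithm 1: Mirrored sequential pricing**
>
> 1. Set $y=2\hat x$, $d_i=D_iy_i^2$, $q=1-\alpha/2$ and $K=\lfloor1/(q\mu)\rfloor$.
> 2. Set $\varepsilon_i=d_i/(4K)$ and $\tau_i=\frac q2d_i-\varepsilon_i$. Take $\lambda$ from Proposition 2.
> 3. Choose $\omega_i$, the same in both blocks, so that $\sigma_i=\varepsilon_i+(\tau_i-e_i(\lambda))_+$.
> 4. Run the two blocks of Proposition 1 at the prices (4).

### C. Convex marginal utilities

In this subsection only, replace $a_iz-b_iz^2$ in (1) by a function $f_i\in C^2[0,\infty)$ such that

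$$f_i(0)=0,\qquad f_i''<0,\qquad f_i'\text{ is convex},\qquad f_i'(z)>zf_i''(z).$$

Examples are the quadratic itself and $a_iz-b_iz^2+\ln(1+z)$. Put $F_i(z)=f_i(z)-\frac c2z^2$. Let $\Pi_s$ be the maximum of $\sum_ix_iF_i'(x_i)+x^\top Hx$ over $x\ge0$, which grants static pricing its best equilibrium. Propositions 1 and 2 still hold, since their proofs do not use the form of $F_i$.

**Theorem 2.** *Suppose that this maximum is attained at a positive vector $\hat x$ and that Assumption 2 holds. For each $\alpha\in[1,2)$, a deterministic finite-horizon policy achieves*

$$\Pi_d\ge\alpha\Pi_s\qquad\text{and}\qquad s_i^d\ge\min\{1,4-2\alpha\}\,s_i^s\quad\text{for every }i.$$

*For no $\alpha$ can the factor $\min\{1,4-2\alpha\}$ be increased on this class.*

*Proof.* See Appendix D. ∎

### D. Full congestion cost

We return to quadratic utilities and compare the utilities $u_i$ themselves. Doubling the traffic quadruples each $\gamma_i$, and this can outweigh the gain in surplus.

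**Example 1.** Take $N=3$, $a_i=6$, $b_i=3/2$, $c=1$ and $g_{ij}=3/2$ for $i\ne j$. This market is in the setting of [1], and $\hat x=(1,1,1)$. Welfare is $W(y)=\sum_i(6y_i-3y_i^2)$, which $\hat x$ maximizes. Hence every policy with $\Pi_d>\Pi_s$ has $\mathscr U_d<\mathscr U_s$.

The scheme of [1] ends at $y=(2,2,2)$, where $W=0$, whereas $W>0$ at either static benchmark. So [1, Theorem 3] fails if total utility means the sum of the utilities (1), under either price convention.

Part (a) of the next theorem shows that, when net network effects are positive, an efficient static allocation is the only obstacle.

**Theorem 3.** *Let Assumption 1 hold.*

*(a) Suppose that Assumption 2 holds and $(H\hat x)_i>0$ for all $i$. A randomized finite-horizon policy with $\mathbb E\,\Pi_d>\Pi_s$ and $\mathbb E\,u_i^d>u_i^s$ for all $i$ exists if and only if $\hat x$ does not maximize $W$ over $y\ge0$. In particular, one exists whenever $\mathscr U_s\ne0$.*

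*(b) Suppose instead that $\gamma_i(\hat x)\ge4s_i^s$ for all $i$, with no further condition on the ties. Then a deterministic finite-horizon policy achieves $\Pi_d\ge\frac{11}{10}\Pi_s$ and $u_i^d\ge u_i^s+\gamma_i(\hat x)/12$ for all $i$.*

*Proof.* See Appendix E. ∎

The policy in part (b) sells one third less data than static pricing.

## V. Proportional Dynamic Pricing Scheme

### A. Pricing rule

Algorithm 1 prescribes the visiting order and may use subsidies. Neither is needed when $H$ is symmetric and nonnegative. At cumulative demand $z$, the marginal utility of user $i$ is $\rho_i=(a-Mz)_i$. The *proportional scheme* with parameter $\theta\in(0,1)$ posts the price $(1-\theta)\rho_i$ at every visit, for infinitely many periods.

**Theorem 4.** *Let Assumption 1 hold and let $H$ be symmetric and nonnegative. Fix $\alpha\in(0,2)$ and $\theta=(4-2\alpha)/(4-\alpha)$. For every choice of visiting orders, the proportional scheme has positive prices, ends at $2\hat x$, and satisfies*

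$$\Pi_d=\alpha\Pi_s,\qquad s_i^d\ge(4-2\alpha)s_i^s\quad\text{for every }i.$$

*In every such market, it maximizes $\Pi_d+\sum_is_i^d$ among all policies with nonnegative prices.*

*Proof.* See Appendix F. ∎

Charging half of the current marginal utility thus multiplies revenue by exactly $4/3$ on every such network.

### B. Period-by-period optimization

In our notation, the quantities of [1, Algorithm 1] are defined by

$$(M+D)x^{(k)}=a-My^{(k-1)},\qquad y^{(0)}=0. \tag{10}$$

The argument for Theorem 4 also sharpens the comparison for this scheme.

**Proposition 3.** *Under the assumptions of Theorem 4, the quantities (10) give $s_i^d\ge\frac43s_i^s$ for every user, in any order and under either price convention. With the prices (4), $\Pi_s<\Pi_d\le\frac43\Pi_s$. With end-of-period prices, $\frac43\Pi_s\le\Pi_d<2\Pi_s$.*

*Proof.* See Appendix G. ∎

## VI. Performance Evaluation

We compare the schemes in closed form, using the prices (4). Let $H$ be symmetric and nonnegative with $a=2\mu D\hat x$, as for identical users on a regular graph with $c=0$. A smaller $\mu$ means stronger network effects.

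Equation (10) gives $x^{(k)}=2\mu(1+\mu)^{-k}\hat x$, and (7) then gives $\Pi_d/\Pi_s=2(1+\mu)/(2+\mu)$. Also $\Pi_s=2\mu\sum_is_i^s$ and $V(2\hat x)=4\sum_is_i^s$. Any policy ending at $2\hat x$ therefore multiplies total surplus by $4-2\mu\Pi_d/\Pi_s$. The table lists the factors for revenue and total surplus.

| $\mu$ | Scheme of [1] | Proportional, $\alpha=4/3$ | Proportional, $\alpha=3/2$ |
|---|---|---|---|
| $1$ | 1.33, 1.33 | 1.33, 1.33 | 1.50, 1.00 |
| $1/2$ | 1.20, 2.80 | 1.33, 2.67 | 1.50, 2.50 |
| $1/10$ | 1.05, 3.79 | 1.33, 3.73 | 1.50, 3.70 |

The relative revenue gain of period-by-period optimization vanishes as $\mu\to0$. The proportional scheme keeps its gain, at a small relative cost in surplus when $\mu$ is small.

For a congested market, replace the default random parameters of [1] by their means: $N=50$, $a_i=1$, $b_i=20$, $c=10$ and $g_{ij}=6.4$. Assumption 1 holds and Assumption 2 fails. Since $\gamma_i(\hat x)/s_i^s=10\cdot49^2/50>4$, Theorem 3(b) applies.

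## VII. Conclusion

For myopic users whose network effects offset congestion, we have found the exact worst-case trade-off between the operator's revenue and each user's surplus. It is attained in finitely many periods and has a tight counterpart for convex marginal utilities. With the full congestion cost, dominance over static pricing is not automatic, and Theorem 3 settles it in two regimes. Markets outside those regimes remain open, as does the case of forward-looking users.

## Appendix

### A. Proof of Proposition 1

By (4),

$$B_i=\sum_kx_i^{(k)}F_i'(y_i^{(k)})+\sum_jh_{ij}\sum_{(j,l)\prec(i,k)}x_i^{(k)}x_j^{(l)}.$$

Substituting in (2) gives $s_i^d=\sigma_i+e_i$. Summing (2) over $i$ gives the rest of (6).

For $i\ne j$, each pair of a visit to $i$ and a visit to $j$ occurs in exactly one order. For symmetric $H$ this gives $\sum_ie_i=\frac12y^\top Hy$, and (7) follows.

Reversing time maps a mirrored block to itself and exchanges "$i$ before $j$" with "$j$ before $i$". In a block with total $z$, the products of quantities with $i$ before $j$ therefore sum to $\frac12z_iz_j$. For one block this gives $e_i=\frac12y_i(Hy)_i$ and hence (7). For two blocks the products sum to

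$$y_iy_j\Big[\tfrac12(1-\lambda_i)(1-\lambda_j)+(1-\lambda_i)\lambda_j+\tfrac12\lambda_i\lambda_j\Big]=\tfrac12y_iy_j(1+\lambda_j-\lambda_i),$$

which proves (8). ∎

### B. Proof of Proposition 2

In case (B), take $\lambda=0$. Then $e_i=m_i/2\ge0$, so $(e_i-\tau_i)_+\le\frac{1-q}2m_i$. Summing gives (9).

In case (A), all $w_{ij}\ge0$, so $e_i(\lambda)\ge0$ on $[0,1]^N$. Consider the map that sends $\xi\in[0,1]^N$ to the projection of $\xi+e(\frac q2\xi)-\tau$ onto $[0,1]^N$. It is continuous, so it has a fixed point $\xi$ by Brouwer's theorem. Put $\lambda=\frac q2\xi$. Then $\xi_i=0$ if $e_i<\tau_i$, and $\xi_i=1$ if $e_i>\tau_i$. Using $\tau_i\ge\frac q2m_i$, we obtain

$$\sum_i(e_i-\tau_i)_+=\sum_i\xi_i(e_i-\tau_i)\le\frac12\sum_{i,j}w_{ij}\Big[\xi_i\Big(1+\frac q2(\xi_j-\xi_i)\Big)-\frac q2(\xi_i+\xi_j)\Big].$$

The bracket equals

$$\xi_i\Big(1-\frac q2-\frac q2\xi_i\Big)-\frac q2\xi_j(1-\xi_i).$$

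The subtracted term is nonnegative. The first term increases on $[0,1]$, since its derivative is at least $1-3q/2>0$. The bracket is therefore at most $1-q$, which proves (9). ∎

### C. Proof of Theorem 1

We use the notation of Algorithm 1. Multiply the $i$th equation of $(M+M^\top)\hat x=a$ by $y_i$. Together with (3), this gives

$$d_i-m_i=a_iy_i>0,\qquad 4\Pi_s=\sum_id_i-E . \tag{11}$$

It follows that $V(y)=\sum_i(a_iy_i-\frac12d_i)+E=\frac12\sum_id_i$. Also $s_i^s=d_i/8$.

*The algorithm is well defined.* Assumption 2 gives $m_i\ge0$, so $\mu=\min_i(d_i-m_i)/d_i\le1$. Hence $1/(q\mu)\ge2$, which yields $K\ge2$ and $K\ge1/(2q\mu)$. Therefore $\varepsilon_i\le\frac q2\mu d_i\le\frac q2(d_i-m_i)$. So $\tau_i\ge\frac q2m_i$, and Proposition 2 applies.

Over the two blocks,

$$\sigma_i=\frac{d_i}4\,\|\omega_i\|_2^2\,\big((1-\lambda_i)^2+\lambda_i^2\big).$$

Here $\|\omega_i\|_2^2$ takes every value in $[1/K,1]$, and the last factor lies in $[\frac12,1]$. There are two cases.

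- If $e_i\ge\tau_i$, Step 3 asks for $\sigma_i=d_i/(4K)$. This is attainable because $K\ge2$.
- If $e_i<\tau_i$, then $\lambda_i=0$, and Step 3 asks for $\sigma_i=\frac q2d_i-e_i$. This lies in the attainable range $[d_i/(4K),d_i/4]$, because $0\le e_i<\tau_i$ and $q\le\frac12$.

The policy has $4K\le8/((2-\alpha)\mu)$ periods.

*The guarantee.* By (6),

$$s_i^d=\varepsilon_i+(\tau_i-e_i)_++e_i=\frac q2d_i+(e_i-\tau_i)_+\ge4qs_i^s=(4-2\alpha)s_i^s .$$

By (6), (9) and (11),

$$\Pi_d=\frac{1-q}2\sum_id_i-\sum_i(e_i-\tau_i)_+\ge\frac{1-q}2\Big(\sum_id_i-E\Big)=\alpha\Pi_s .$$

*Optimality of the constant.* Take $c=0$ and all $g_{ij}=0$. Then $\sum_is_i^s=\Pi_s/2$, and every policy has $\Pi_d+\sum_is_i^d\le\sum_i\max F_i=2\Pi_s$. So $\Pi_d\ge\alpha\Pi_s$ forces $\sum_is_i^d\le(4-2\alpha)\sum_is_i^s$.

*Lower bound on the horizon.* Let $H$ be symmetric and $a=2\mu D\hat x$, so that $M\hat x=\mu D\hat x$. A policy with $T$ periods and final demand $z$ has $\sigma_i\ge D_iz_i^2/(2T)$ by the Cauchy–Schwarz inequality. By (7),

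$$\Pi_d\le\max_z\Big\{a^\top z-\tfrac12z^\top(M+D/T)z\Big\}=\frac{2\mu T}{1+\mu T}\,\Pi_s ,$$

where the maximizer is $z=\frac{2\mu T}{1+\mu T}\hat x$. Hence $\Pi_d\ge\alpha\Pi_s$ requires $T\ge\alpha/((2-\alpha)\mu)$. ∎

### D. Proof of Theorem 2

It suffices to construct the policy for $\alpha\ge3/2$, so let $q=1-\alpha/2\le\frac14$. Define

$$D_i=-F_i''(\hat x_i),\qquad a_i=F_i'(\hat x_i)+D_i\hat x_i=f_i'(\hat x_i)-\hat x_if_i''(\hat x_i)>0.$$

The line $\ell_i(z)=a_i-D_iz$ is tangent to $F_i'$ at $\hat x_i$, so $F_i'\ge\ell_i$ by convexity. With $M=D-H$, the static first-order condition is $(M+M^\top)\hat x=a$, and $\Pi_s=a^\top\hat x-\hat x^\top M\hat x$. Thus (11) holds with $y=2\hat x$ and $d_i=D_iy_i^2$.

Put $X_i=\int_0^{\hat x_i}(F_i'-\ell_i)\ge0$. The function $\psi_i(z)=F_i(z)-zF_i'(z)$ vanishes at $0$ and is strictly increasing. We have

$$s_i^s=\psi_i(\hat x_i)=\frac{d_i}8+X_i,\qquad V(y)\ge\sum_i\Big(\frac{d_i}2+X_i\Big).$$

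Choose $0<\varepsilon_i\le\min\{\frac q2(d_i-m_i),\psi_i(\hat x_i/2)\}$ and put $\tau_i=4qs_i^s-\varepsilon_i$. Then $\tau_i\ge\frac q2m_i$. Take $\lambda$ from Proposition 2 and use the two mirrored blocks.

We claim that $\sigma_i=\varepsilon_i+(\tau_i-e_i)_+$ is attainable for large $K$. We can write

$$\sigma_i=\sum_k\int_{y_i^{(k-1)}}^{y_i^{(k)}}\big(F_i'(z)-F_i'(y_i^{(k)})\big)\,dz .$$

This is a sum of nonnegative terms and is continuous in $\omega_i$. For uniform $\omega_i$ it is at most $\frac{y_i}{2K}(F_i'(0)-F_i'(y_i))$, which is below $\varepsilon_i$ for large $K$.

For $\omega_i=(1,0,\dots,0)$, the first term alone is $\psi_i((1-\lambda_i)\hat x_i)\ge\varepsilon_i$. If $e_i<\tau_i$, then $\lambda_i=0$ and this term equals $s_i^s$, which is at least the required value $4qs_i^s-e_i$. The claim follows from the intermediate value theorem.

Now $s_i^d=4qs_i^s+(e_i-\tau_i)_+\ge(4-2\alpha)s_i^s$. By (6), (9) and (11),

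$$\Pi_d\ge\frac{1-q}2\Big(\sum_id_i-E\Big)+(1-4q)\sum_iX_i\ge\alpha\Pi_s .$$

The quadratic example in Appendix C rules out any factor above $4-2\alpha$. To rule out factors above $1$, take $N=1$, $c=0$ and $f(z)=z-z^2/2+\ln(1+z/\delta)$ with $0<\delta<1$. The static revenue $z-z^2+z/(z+\delta)$ is maximized at some $\hat x\ge\frac12$, so $s^s\ge\ln(1/\delta)-2$. Any policy with $\Pi_d\ge0$ has $s^d\le\max f\le\ln(1/\delta)+2$. The ratio of these bounds tends to $1$ as $\delta\to0$. ∎

### E. Proof of Theorem 3

*Part (a).* The payoffs of all parties sum to $W(y)$. If $\hat x$ maximizes $W$, they cannot all increase.

For the converse, we first find a random order of the users such that the functions $\bar e_i(y)=\sum_jh_{ij}y_iy_j\Pr(i\text{ before }j)$ satisfy

$$0<\bar e_i(\hat x)<s_i^s\quad\text{for all }i. \tag{12}$$

Let $w_{ij}$, $m_i$ and $d_i$ be evaluated at $2\hat x$. By (11), $m_i/8<d_i/8=s_i^s$. In case (B), a uniformly random order gives $\bar e_i(\hat x)=m_i/8>0$, as required.

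In case (A), fix positive weights $\xi_i$ and sort the users by independent exponential variables with means $\xi_i$. Then $\Pr(i\text{ before }j)=\xi_j/(\xi_i+\xi_j)$, so

$$\sum_i\xi_i\bar e_i(\hat x)=\frac14\sum_{i,j}w_{ij}\frac{\xi_i\xi_j}{\xi_i+\xi_j}\le\frac1{16}\sum_{i,j}w_{ij}(\xi_i+\xi_j)=\sum_i\xi_i\frac{m_i}8 .$$

Hence, for every $\xi>0$, some deterministic order has $\sum_i\xi_i(\bar e_i(\hat x)-m_i/8)\le0$. By continuity the same holds for every $\xi\ge0$. The minimax theorem now gives one random order with $\bar e_i(\hat x)\le m_i/8$ for all $i$. Mixing it with the uniform order, with a small positive weight, makes every $\bar e_i(\hat x)$ positive and gives (12).

Suppose that $\hat x$ does not maximize $W$. An interior local maximum of a quadratic is global. So there are points $y>0$ arbitrarily close to $\hat x$ with $\Delta=W(y)-W(\hat x)>0$. Put

$$\sigma_i^*=u_i^s+\frac{\Delta}{N+1}+\gamma_i(y)-\bar e_i(y).$$

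As $y\to\hat x$, this tends to $s_i^s-\bar e_i(\hat x)$, which lies in $(0,\frac12D_i\hat x_i^2)$ by (12). For $y$ close enough, therefore, $0<\sigma_i^*<\frac12D_iy_i^2$. We can then split $y_i$ into finitely many purchases with $\sigma_i=\sigma_i^*$.

Draw the order, and let each user complete its purchases before the next one starts. By (2) and (6), $\mathbb E\,u_i^d=u_i^s+\Delta/(N+1)$. Since payoffs sum to $W(y)$, also $\mathbb E\,\Pi_d=\Pi_s+\Delta/(N+1)$.

Finally, (3) and $W(\hat x)=\Pi_s+\mathscr U_s$ give $W(t\hat x)=2t\Pi_s-t^2(\Pi_s-\mathscr U_s)$. The derivative at $t=1$ is $2\mathscr U_s$, so $\hat x$ is not a maximizer when $\mathscr U_s\ne0$.

*Part (b).* Sell $y=\frac23\hat x$ in one mirrored block with uniform $\omega_i$. Then $\sigma_i\to0$ as $K\to\infty$, and $\Phi(y)=\frac{10}9\Pi_s$. By (7), $\Pi_d\ge\frac{11}{10}\Pi_s$ for large $K$.

Write $Z_i=\sum_{j\ne i}\hat x_j$ and $\hat\gamma_i=\frac c2Z_i^2$. The hypothesis says $cZ_i^2\ge4D_i\hat x_i^2$. As $D_i\ge c$, it gives $\hat x_i\le Z_i/2$. Since $h_{ij}\ge-c$,

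$$e_i=\frac49\cdot\frac12\hat x_i(H\hat x)_i\ge-\frac49\cdot\frac c2\hat x_iZ_i\ge-\frac29\hat\gamma_i .$$

Thus $u_i^d=\sigma_i+e_i-\frac49\hat\gamma_i\ge-\frac23\hat\gamma_i$. On the other hand, $u_i^s=s_i^s-\hat\gamma_i\le-\frac34\hat\gamma_i$. The difference is at least $\hat\gamma_i/12$. ∎

### F. Proof of Theorem 4

A visited user buys $x=\theta\rho_i/D_i$. This multiplies $\rho_i$ by $1-\theta$ and lowers no other $\rho_j$, because $H\ge0$. All marginal utilities and prices therefore stay positive. Since $M^{-1}\ge0$, cumulative demand is bounded by $M^{-1}a=2\hat x$ and converges. The purchases then tend to zero, so the limit satisfies $a-My=0$. Hence $y=2\hat x$.

At this visit the user pays $\frac{1-\theta}\theta D_ix^2$, while $\Phi$ increases by $\rho_ix-\frac12D_ix^2=\frac{2-\theta}{2\theta}D_ix^2$. Summing over all visits gives

$$\Pi_d=\frac{2(1-\theta)}{2-\theta}\,\Phi(2\hat x)=\frac{4(1-\theta)}{2-\theta}\,\Pi_s=\alpha\Pi_s .$$

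Fix a user $i$, and write $x_k=x_i^{(k)}$ and $R_k=\sum_{l\ge k}x_l$. Its marginal utility does not fall between its visits, so $x_{k+1}\ge(1-\theta)x_k$. Thus $R_k\ge x_k/\theta$ and

$$R_k^2-R_{k+1}^2=x_k(2R_k-x_k)\ge\frac{2-\theta}\theta x_k^2 .$$

Summing over $k$ yields

$$\sum_kx_k^2\le\frac\theta{2-\theta}\,y_i^2 . \tag{13}$$

Consequently $B_i\le\frac{1-\theta}{2-\theta}D_iy_i^2=2\alpha s_i^s$. Since $My=a$, we have $F_i(y_i)+y_i(Hy)_i=\frac12D_iy_i^2=4s_i^s$. By (2), $s_i^d\ge(4-2\alpha)s_i^s$.

Now consider any policy with nonnegative prices. After a positive purchase, the buyer's marginal utility equals the price, and no other marginal utility has fallen. Hence $a-Mz\ge0$ at all times, and the final demand satisfies $0\le z\le2\hat x$. The vector $2\hat x$ maximizes $\Phi$, and $z^\top Hz$ is nondecreasing on $z\ge0$. Therefore $\Pi_d+\sum_is_i^d=V(z)\le V(2\hat x)$, with equality for the proportional scheme. ∎

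### G. Proof of Proposition 3

Equation (10) is equivalent to $a-My^{(k)}=Dx^{(k)}$, so $(M+D)x^{(k+1)}=Dx^{(k)}$. Since $(M+D)^{-1}\ge0$, all $x^{(k)}\ge0$. As in Appendix F, $y^{(k)}$ increases to $y=2\hat x$.

Moreover, $2Dx^{(k+1)}=Dx^{(k)}+Hx^{(k+1)}\ge Dx^{(k)}$, so (13) holds with $\theta=\frac12$. The end-of-period price is $D_ix_i^{(k)}$, and the price (4) is no larger because $H\ge0$. Under either convention, $B_i\le\frac13D_iy_i^2=\frac83s_i^s$. Hence $s_i^d=4s_i^s-B_i\ge\frac43s_i^s$.

The revenue with end-of-period prices is $Q=\sum_kx^{(k)\top}Dx^{(k)}$. Summing the increments of $\Phi$ over the periods gives

$$2\Pi_s=\Phi(y)=Q+\frac12\sum_kx^{(k)\top}Mx^{(k)} .$$

For nonzero $x\ge0$ we have $0<x^\top Mx\le x^\top Dx$. Therefore $\frac43\Pi_s\le Q<2\Pi_s$. With the prices (4), equation (7) gives $\Pi_d=2\Pi_s-Q/2\in(\Pi_s,\frac43\Pi_s]$. ∎
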